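# Sparse Positivstellensätze for Coercive Problems with Unbounded Blocks: Block Size and Treedepth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many variables the blocks of a sparse sum of squares certificate must contain when a polynomial optimization problem is coercive as a whole but its individual blocks are unbounded. Our certificates use the original variables, sublevel cuts on the summands of the objective, and a denominator in each block. Suppose that the data have blocks of at most $w\ge4$ variables arranged along a junction tree, and let $s_b$ be the size of its largest subtree of maximum degree at most $b$. We prove that the worst-case block size of a certificate lies between $s_{w-2}/2$ and $w\,s_{w+2}$. Thus two-stage problems need at most $w(w+3)$ variables per block, whatever their dimension and degree, while a coercive quartic along a chain needs a quarter of all its variables. If only compactness of the feasible set is assumed, a class of sparsity graphs admits such certificates of bounded block size if and only if it has bounded treedepth. Neither the cuts nor the denominators can be dropped. The upper bound yields a convergent semidefinite hierarchy, for which we give no degree bound.

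## 1 Introduction

The Lasserre hierarchy [12] approximates the minimum of a polynomial on a compact semialgebraic set by semidefinite programs (SDPs). In its sparse form [20], each sum of squares involves only one block of variables. The sparse hierarchy converges if the blocks have the running intersection property and the constraints of *each block* certify that this block is bounded [13, 11, 7]. The block size is then governed by treewidth.

For dense problems on unbounded sets, it suffices to add a sublevel constraint on a coercive objective [10]. Jeyakumar, Kim, Lee and Li [9] proposed a sparse analogue for

$$(P)\qquad \min\ f(x)=\sum_{l=1}^p f^l(x_{I_l})\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,m.$$

They add the *cuts* $f^l\le c$ and assume the following, where coercive means tending to $+\infty$ as $\|x\|\to\infty$:

$$(C)\qquad \sum_l\mu_{0l}f^l+\sum_j\mu_jg_j\ \text{ is coercive for some }\mu_{0l},\mu_j\ge0.$$

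Condition (C) bounds the problem as a whole but need not bound any block. Later sparse certificates on unbounded sets perturb the objective or require its leading form to be positive at infinity [14, 8]. Recent lifting schemes assume known bounds on all variables [1]. Small examples show that sparse relaxations on the given blocks need not be exact [17, 18]. To our knowledge, it has not been determined whether (C) gives sparse certificates once the blocks are enlarged, or how large they must become. We answer both questions. Throughout, $w$ bounds the size of the given blocks and $s_b$ is as in the abstract.

(1) We prove a sparse Positivstellensatz that assumes no bound on any individual block (Theorem 3.1). It allows a denominator without real zeros in each enlarged block. Under (C), with the cuts, blocks of $w\,s_{w+2}$ variables suffice. For a junction tree of height $\eta$ this is at most $2w(w+2)^\eta$, independently of the dimension, the degrees and the number of constraints. A similar bound holds for every nonempty compact feasible set.

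(2) We derive a convergent SDP hierarchy (Theorem 4.1). It enumerates the denominators, so its interest is theoretical.

(3) We show that, for every junction tree and $w\ge4$, blocks of $s_{w-2}/2$ variables can be necessary, whatever the degrees and denominators (Theorem 5.1). For $w\ge5$ the two bounds are polynomially related. In particular, Theorems 3.1 and 4.1 of [9] fail as stated, and no bounded enlargement of the blocks repairs them. For compact feasible sets, bounded block size is possible exactly for classes of bounded treedepth (Corollary 5.2).

(4) We show that the cuts and the denominators are both needed, already for two-stage problems (Theorems 6.1 and 6.2). Along the way we prove that, on every connected sparsity graph, Artin's theorem fails if each term must omit a variable.

The lower bounds concern certificates in the original variables and constraints, together with the cuts. They do not apply to formulations with auxiliary variables, optimality conditions or added ball constraints.

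Several ideas come from earlier work. Consistent local measures are used in [13]. That the obstructions to polynomial separation lie in small sets of orderings attached to a valuation is Bröcker's insight [3]. Theorem 5.1 combines a parity obstruction in the spirit of Grigoriev [6] with the non-cancellation of leading terms familiar from [19]. Treedepth plays a similar role in integer programming [4].

Section 2 collects the tools. Sections 3 and 4 contain the representation theorem and the hierarchy. Section 5 proves the lower bound, and Section 6 treats cuts and denominators.

## 2 Preliminaries

For $J\subseteq\{1,\dots,n\}$, let $x_J=(x_i)_{i\in J}$, and let $\Sigma^2[x_J]$ be the set of sums of squares in $\mathbb R[x_J]$. The blocks $I_1,\dots,I_p$ cover $\{1,\dots,n\}$ and have at most $w$ elements each. Each $g_j$ is assigned to a block containing its variables.

We assume the running intersection property. Equivalently, there is a *junction tree* $\mathcal T$ on $\{1,\dots,p\}$ in which the blocks containing any given variable form a connected subtree. The problem is *two-stage* if $\mathcal T$ is a star. Let $s_b(\mathcal T)$ be the largest number of nodes in a subtree of maximum degree at most $b$. If $\mathcal T$ has height $\eta$ for some root and $b\ge2$, then

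$$s_b(\mathcal T)\le1+b+\dots+b^\eta\le2b^\eta. \tag{2.1}$$

Let $K=\{x: g_j(x)\le0,\ j=1,\dots,m\}$. Let $K_J\subseteq\mathbb R^J$ be defined by those constraints whose variables all lie in $J$. Let $\mathbf T_J$ be the preordering of $\mathbb R[x_J]$ generated by the corresponding $-g_j$. Our certificates are the elements of

$$\mathbf C_k=\sum_{|J|\le k}\mathbf Q_J,\qquad \mathbf Q_J=\Big\{\frac{\tau}{1+\sigma}:\ \tau\in\mathbf T_J,\ \sigma\in\Sigma^2[x_J]\Big\}.$$

Each $\mathbf Q_J$ is closed under sums and products, and its elements are nonnegative on $K_J$. We call $a/(1+\sigma)$, with $a\in\mathbb R[x_J]$ and $\sigma\in\Sigma^2[x_J]$, a *regular function* of $x_J$.

**Lemma 2.1. (Sparse Putinar theorem [13, 11], [7, Corollary 5])** *Let $f=\sum_lf^l$, with $f^l\in\mathbb R[x_{I_l}]$, be positive on $K$, and let $\rho>0$. Then*
$$f=\sum_l\big(\tau_l+\sigma_l(\rho-\|x_{I_l}\|^2)\big)$$
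*for some $\tau_l\in\mathbf T_{I_l}$ and $\sigma_l\in\Sigma^2[x_{I_l}]$.*

**Lemma 2.2. (Local Krivine–Stengle certificate)** *A regular function of $x_J$ that is positive on $K_J$ belongs to $\mathbf Q_J$.*

*Proof.* It suffices to treat a polynomial $a$. The Krivine–Stengle theorem [15, Chapter 2] gives $\tau a=1+\tau'$ with $\tau,\tau'\in\mathbf T_J$. Put $u=1+\tau+\tau'$. Then $ua=1+\tau'+\tau a^2$, so $u^2a\in1+\mathbf T_J$. Hence
$$\big(1+(1+a^2)u^2\big)a\in(1+a+a^2)+\mathbf T_J\subseteq\mathbf T_J.\qquad\square$$

We use the real spectrum [2, Chapter 7]. An *ideal point on $J$* is a function $\beta:\mathbb R[x_J]\to\{-1,0,1\}$ of the form $a\mapsto\operatorname{sign}a(\xi)$, where $\xi$ has coordinates in a real closed extension of $\mathbb R$. Its zero set is a prime ideal $\mathfrak p$, its *support*. Giving $\beta$ is the same as giving $\mathfrak p$ and an ordering of the fraction field of $\mathbb R[x_J]/\mathfrak p$. We write $a(\beta)$ for the value of $a$ in this field, and $\beta|_I$ for the restriction to $\mathbb R[x_I]$.

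We call $\beta'$ a *specialization* of $\beta$ if $a(\beta)\ge0$ implies $a(\beta')\ge0$ for all $a$. We call $\beta$ *closed* if every $a$ outside its support has a polynomial multiple $aa'$ with $|(aa')(\beta)|\ge1$. The following facts are standard.

- **(S1)** Membership of an ideal point in a semialgebraic set is well defined, and inclusions between semialgebraic sets remain valid for ideal points. A family of semialgebraic sets with the finite intersection property has a common ideal point.
- **(S2)** Closed semialgebraic sets are stable under specialization.
- **(S3)** Each $\beta$ has exactly one closed specialization $\beta^*$. It is obtained by replacing the sign by $0$ on the convex prime ideal $\{a:|(aa')(\beta)|<1\text{ for all }a'\}$.
- **(S4)** (Baer–Krull theorem and Abhyankar's inequality [5].) Let $F\supseteq\mathbb R$ be a field of transcendence degree $e$. Let $\mathcal O\supseteq\mathbb R$ be a valuation ring of $F$ with residue field $\mathbb R$, valuation $v$ and value group $\Gamma$. The sign functions of the orderings for which $\mathcal O$ is convex are exactly the products of one of them with $\chi\circ v$, where $\chi\in\operatorname{Hom}(\Gamma,\{\pm1\})$. There are at most $2^e$ of them.

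A set of ideal points with a common support is *affine* if it is closed under pointwise products of three members. A finite nonempty affine set is a coset of an $\mathbb F_2$-vector space, so its size is a power of $2$.

## 3 Sparse representations without local bounds

**Theorem 3.1. (Sparse representation from global compactness)** *Let $K$ be nonempty and compact. Let $f=\sum_lf^l$, with $f^l\in\mathbb R[x_{I_l}]$, be positive on $K$. Then $f\in\mathbf C_k$ for $k=w\,s_b(\mathcal T)$, where*

(i) *$b=\binom{w+2}{2}+1$ in general;*

(ii) *$b=w+2$ if some nonnegative combination of the $g_j$ is coercive.*

The proof compactifies each $K_J$ by means of bounded regular functions. These functions lose some information about signs at infinity. On one block, however, the possible sign patterns form an affine set of dimension at most $w$. Each node of $\mathcal T$ therefore has to consult only a bounded number of its neighbours.

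Let $H_J$ be the algebra of regular functions that are bounded on $\mathbb R^J$. Let $M_J$ be the closure of the image of $K_J$ under $x\mapsto(r(x))_{r\in H_J}$, in the product topology. Then $M_J$ is a compact Hausdorff space, and each $r\in H_J$ extends continuously to it. For $J\subseteq J'$ there is a continuous projection $M_{J'}\to M_J$.

**Lemma 3.1. (Consistent supports)** *Let $|I|\le k$ and $\mathcal J=\{J\supseteq I:|J|\le k\}$. Suppose that $\phi\in H_I$ is not in $\sum_{J\in\mathcal J}\mathbf Q_J$. Then there are nonempty sets $Z_J\subseteq M_J$, $J\in\mathcal J$, such that $Z_{J'}$ projects onto $Z_J$ whenever $J\subseteq J'$. Moreover, $\phi(\zeta_0)\le0$ for some $\zeta_0\in Z_I$.*

*Proof.* Let $V=\sum_{J\in\mathcal J}H_J$ and $C=V\cap\sum_{J\in\mathcal J}\mathbf Q_J$. By Lemma 2.2, $N\pm r\in C$ for $r\in H_J$ and large $N$. So $1$ is an algebraic interior point of the convex cone $C$. The separation theorem gives a linear functional $L$ on $V$ with $L\ge0$ on $C$, $L(1)=1$ and $L(\phi)\le0$.

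If $r\in H_J$ is nonnegative on $K_J$, then $r+\epsilon\in C$ for all $\epsilon>0$, so $L(r)\ge0$. Since $H_J$ separates the points of $M_J$, the Stone–Weierstrass and Riesz theorems give a unique Radon probability measure $\nu_J$ on $M_J$ representing $L$ on $H_J$. By uniqueness, $\nu_{J'}$ projects to $\nu_J$. Let $Z_J$ be the support of $\nu_J$. By compactness, $Z_{J'}$ projects onto $Z_J$. The last assertion follows from $\int\phi\,d\nu_I\le0$. $\square$

An ideal point $\beta$ on $J$ *lies over* $\zeta\in M_J$ if $|r(\beta)-r(\zeta)|\le\epsilon$ for all $r\in H_J$ and all real $\epsilon>0$. After clearing denominators these are weak polynomial inequalities, so they pass to specializations. Let $\Phi(\zeta)$ be the set of closed ideal points of $K_J$ lying over $\zeta$.

**Lemma 3.2. (Fibres are small affine sets)** *For $\zeta\in M_J$, the set $\Phi(\zeta)$ is nonempty, has a common support $\mathfrak p$, and is affine. For $I\subseteq J$, its set of restrictions to $I$ is affine and has at most $2^e$ elements, where $e\le|I|$ is the dimension of $\mathbb R[x_I]/(\mathfrak p\cap\mathbb R[x_I])$.*

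*Proof.* The sets $\{x\in K_J:|r(x)-r(\zeta)|\le\epsilon\}$ have the finite intersection property. By (S1) they have a common ideal point, whose closed specialization lies in $\Phi(\zeta)$.

Let $\beta,\beta'\in\Phi(\zeta)$, and let $a_1,a_2$ be polynomials with $a_2(\beta)\ne0$. After multiplying both by the same polynomial, we may assume $|a_2(\beta)|\ge1$. Then $a_2^2/(1+a_2^2)$ is at least $1/2$ at $\zeta$, so $a_2(\beta')\neq0$. By symmetry, $\beta$ and $\beta'$ have the same support $\mathfrak p$. Let $F$ be the corresponding field.

Put $N=1+a_1^2+a_2^2$, and let $c_1,c_2,c_3$ be the values at $\zeta$ of $a_1^2/N$, $a_1a_2/N$ and $a_2^2/N$. Then $c_1+c_3\ge1/2$. If $c_3\ne0$, then $a_1/a_2$ is infinitely close to $c_2/c_3$ in both orderings. If $c_3=0$, it is infinite in both. So all members of $\Phi(\zeta)$ have the same ring $\mathcal O\subseteq F$ of finite elements. This is a valuation ring with residue field $\mathbb R$.

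Conversely, an ordering of $F$ for which $\mathcal O$ is convex has the same finite and infinitesimal elements as $\beta$. It is therefore closed and lies over $\zeta$. Thus $\Phi(\zeta)$ consists of those orderings that satisfy the constraints of $K_J$. By (S4), the product of three of them is again such an ordering, and it satisfies the same sign conditions. So $\Phi(\zeta)$ is affine, and so is its restriction to $I$. Applying (S4) to the subfield generated by $x_I$ gives the bound $2^e$. $\square$

*Proof of Theorem 3.1.* Choose $\rho$ with $\rho-\|x\|^2\ge1$ on $K$. Fix a node $l$ and put
$$\phi=\frac{\rho-\|x_{I_l}\|^2}{1+\|x_{I_l}\|^2}\in H_{I_l}.$$
Then $\phi\ge\delta:=1/\rho$ on $K$. We shall prove that
$$\phi\in\sum_{J\supseteq I_l,\ |J|\le k}\mathbf Q_J. \tag{3.1}$$
This cone is stable under multiplication by $\Sigma^2[x_{I_l}]$. So (3.1), for all $l$, and Lemma 2.1 imply the theorem. Suppose that (3.1) fails, and take $Z_J$ and $\zeta_0$ from Lemma 3.1.

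*Step 1: Gluing.* Root $\mathcal T$ at $l$. For a node $v$ with parent $u$, let $S_v=I_u\cap I_v$. Let $A_v\subseteq\mathbb R^{S_v}$ be the projection of the solution set of the constraints assigned to $v$ and its descendants.

Suppose that $x\in\mathbb R^{I_u}$ satisfies the constraints assigned to $u$, and that $x_{S_v}\in A_v$ for all children $v$ of $u$. Different branches below $u$ share only variables of $I_u$, so their solutions can be glued. Hence
$$x_{S_u}\in A_u\ \text{ if }u\ne l,\qquad \phi(x)\ge\delta\ \text{ if }u=l. \tag{3.2}$$
By (S1), the same implication holds for ideal points.

In case (ii), each $A_v$ is closed. Indeed, write the coercive combination as $q=q_1(x_{S_v},y)+q_2(x_{S_v},y')$, where $q_1$ collects the constraints of $v$ and its descendants, and $y$ and $y'$ are disjoint groups of variables. On the solution set of those constraints, $q(x_{S_v},y,0)\le q_2(x_{S_v},0)$. So $y$ is bounded when $x_{S_v}$ is bounded, and the projection is closed.

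*Step 2: States.* A *state* is a pair $(J,\zeta)$ with $\zeta\in Z_J$. We start from $(I_l,\zeta_0)$, with only the root open. To *open* a new node $u$, replace $J$ by $J\cup I_u$ and $\zeta$ by a preimage in $Z_{J\cup I_u}$. This is possible as long as $|J\cup I_u|\le k$. Parents will be opened before their children. Let $(J_u,\zeta_u)$ be the state just after $u$ is opened.

For an open node $u$ and $\beta\in\Phi(\zeta)$, define
$$\beta_u=\beta|_{I_u}\ \text{ in case (i)},\qquad \beta_u=(\beta|_{J_u})^*|_{I_u}\ \text{ in case (ii)}.$$
Let $\Psi_u=\{\beta_u:\beta\in\Phi(\zeta)\}$, which depends on the current state. We need three properties.

**(a)** *$\beta_u$ satisfies the constraints assigned to $u$, and $\phi(\beta_l)\le\delta/2$.*

These weak inequalities hold for $\beta$, the last one because $\zeta$ projects to $\zeta_0$. They pass to specializations.

**(b)** *If $v$ is an open child of $u$ and $\beta_u|_{S_v}\notin A_v$, then $\beta_v|_{S_v}\notin A_v$.*

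In case (i) the two points coincide. In case (ii) we have $J_u\subseteq J_v$. By (S3), $(\beta|_{J_u})^*$ is a specialization of $(\beta|_{J_v})^*|_{J_u}$. So $\beta_u|_{S_v}$ is a specialization of $\beta_v|_{S_v}$, and (S2) applies to the closed set $A_v$.

**(c)** *Along any sequence of openings, $\Psi_u$ changes at most $b-2$ times.*

Consider consecutive states $(J,\zeta)$ and $(J',\zeta')$ in which $u$ is open. For $\beta'\in\Phi(\zeta')$, the point $\beta=(\beta'|_J)^*$ belongs to $\Phi(\zeta)$.

In case (i), $\beta_u$ is a specialization of $\beta'_u$, so the support of $\Psi_u$ can only shrink. If it shrinks strictly, the dimension $e$ of Lemma 3.2 increases. Otherwise $\beta'_u=\beta_u$, and the new $\Psi_u$ is contained in the old one. So each change increases the pair $(e,-\log_2|\Psi_u|)$ lexicographically. Both entries are integers and $0\le\log_2|\Psi_u|\le e\le w$. Hence there are at most $\binom{w+2}{2}=b-1$ possible pairs.

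In case (ii), (S3) gives $\beta'_u=\beta_u$, so $\Psi_u$ can only shrink. It is contained in the restriction of $\Phi(\zeta_u)$ to $I_u$, so $|\Psi_u|\le2^w$. The map $\beta\mapsto\beta_u$ restricts a sign function and sets it to zero on a fixed ideal, namely the support of $\Phi(\zeta_u)$. It therefore commutes with triple products, and $\Psi_u$ is affine. Each change at least halves $|\Psi_u|$, so there are at most $w=b-2$ changes.

*Step 3: A search that cannot end.* Let $v$ be a child of an open node $u$, and let $\alpha\in\Psi_u$ satisfy $\alpha|_{S_v}\notin A_v$. We define a recursive procedure, and say that a call to it with these arguments is *issued by $u$*.

> **Exclude$(v,\alpha)$.** Open $v$ if it is not yet open. While $\alpha\in\Psi_u$, do the following. Choose $\beta\in\Phi(\zeta)$ with $\beta_u=\alpha$. Choose a child $v'$ of $v$ with $\beta_v|_{S_{v'}}\notin A_{v'}$. Call Exclude$(v',\beta_v)$.

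The child $v'$ exists: (b) gives $\beta_v|_{S_v}\notin A_v$, and then (a) and (3.2) apply.

At the root we repeat the following forever. Choose $\beta\in\Phi(\zeta)$, which is nonempty by Lemma 3.2. By (a) and (3.2), the root has a child $v$ with $\beta_l|_{S_v}\notin A_v$. Call Exclude$(v,\beta_l)$.

A call issued by $u$ begins with $\alpha\in\Psi_u$ and returns only when $\alpha\notin\Psi_u$. Calls issued by the same node do not overlap. By (c), at most $b-2$ of them return, so each node issues at most $b-1$ calls in the whole run.

Consequently the open nodes, together with any node about to be opened, form a subtree of maximum degree at most $b$. The union of their blocks has at most $w\,s_b(\mathcal T)=k$ elements, so every opening is possible. The search thus never gets stuck and never ends, and it issues infinitely many calls. This contradicts the bound of $b-1$ calls per node, and proves (3.1). $\square$

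## 4 A sparse hierarchy for coercive problems

For problem (P), we append the cuts $f^l-c\le0$ to the constraints and form $K_J$, $\mathbf T_J$ and $\mathbf C_k$ from this longer list. Let
$$\hat K=\{x\in K:f^l(x)\le c,\ l=1,\dots,p\},\qquad k=\min\{n,\ w\,s_{w+2}(\mathcal T)\}.$$

Let $\mathbb F\subset\mathbb R$ be the real closure of the field generated by $c$ and the coefficients of the data. It is countable. List all polynomials $1+\sigma$, with $\sigma$ a sum of squares in $\mathbb F[X_1,\dots,X_k]$, as $D_1,D_2,\dots$, and put $\Delta_r=D_1\cdots D_r$. Let $\mathbf T_{J,r}$ be the part of $\mathbf T_J$ in which every summand has degree at most $\deg\Delta_r+2r$. Define

$$\bar f_r=\sup\Big\{\gamma:\ f-\gamma=\sum_{|J|=k}\frac{\tau_J}{\Delta_r(x_J)},\ \ \tau_J\in\mathbf T_{J,r}\Big\}. \tag{4.1}$$

The identity is linear in $\gamma$ and in the Gram matrices, so (4.1) is an SDP. Each Gram matrix is indexed by monomials in only $k$ variables.

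**Theorem 4.1. (Convergence of the enlarged sparse hierarchy)** *Suppose that (C) holds and $\hat K\ne\emptyset$. Then $f-\gamma\in\mathbf C_k$ for every $\gamma<\min_{\hat K}f$, and $\bar f_r$ increases to $\min_{\hat K}f$. If some minimizer of (P) satisfies the cuts, the limit is $\min(P)$.*

*Proof.* The polynomial $\sum_l\mu_{0l}(f^l-c)+\sum_j\mu_jg_j$ is coercive and is nonpositive on $\hat K$. So $\hat K$ is compact, and Theorem 3.1(ii) gives the first assertion.

Each $\bar f_r$ is a lower bound for $f$ on $\hat K$. Multiplying numerators and denominators by $D_{r+1}$ shows that $\bar f_r\le\bar f_{r+1}$. Let $\gamma<\min_{\hat K}f$ be rational, and write $f-\gamma=\sum_{|J|=k}\tau_J/(1+\sigma_J)$. The existence of such an identity, with given degrees and numbers of squares, is a first-order sentence over $\mathbb F$. By Tarski's principle we may take all coefficients in $\mathbb F$. Then each $1+\sigma_J$ equals some $D_i(x_J)$. For large $r$ the quotient $\Delta_r/D_i$ is a sum of squares and the degree bound holds, so $\bar f_r\ge\gamma$. $\square$

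If (P) has a minimizer, the last hypothesis holds for all large $c$. For a two-stage problem, (2.1) gives $k\le w(w+3)$.

## 5 Lower bounds on the block size

A *local decomposition* of a polynomial is an expression $\sum_Jr_J$ in which each $r_J$ is a rational function of $x_J$, nonnegative at every point of $K_J$ where it is defined. This includes the elements of $\mathbf C_k$ and all sparse Putinar and Schmüdgen certificates, of any degree.

**Lemma 5.1. (No cancellation)** *Let $a_1,\dots,a_N$ be real numbers that are linearly independent over $\mathbb Q$. For $\varsigma\in\{\pm1\}^N$, consider the curve $y_i=\varsigma_i\lambda^{a_i}$, $\lambda\to+\infty$. Let $r_1,\dots,r_M\in\mathbb R(y)$. Suppose that any two of them, not necessarily distinct, are eventually nonnegative along a common curve. Then $\sum_ir_i$ is eventually nonnegative along some curve.*

*Proof.* Discard the zero functions. Along every curve, $r_i\sim c_i\varsigma^{\kappa_i}\lambda^{\langle a,\kappa_i\rangle}$, where $c_i\ne0$ and $\kappa_i\in\mathbb Z^N$ do not depend on $\varsigma$. The terms with the largest $\langle a,\kappa_i\rangle$ have the same $\kappa_i$. By hypothesis, their coefficients $c_i$ have the same sign. So the sum is asymptotic to a positive multiple of any one of these terms. $\square$

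**Theorem 5.1. (A coercive problem on every tree)** *Let $\mathcal T$ be a tree with $p\ge2$ nodes and maximum degree $d$, and let $D=\max\{2,d\}$. There is an unconstrained problem (P) in $2p$ variables, with junction tree $\mathcal T$ and blocks of size at most $d+2$, with the following properties.*

(i) *$f$ has degree $2D$, $f\ge\|\cdot\|^2$, and $f^l(0)=0$ for all $l$.*

(ii) *For all $c\ge0$ and $\gamma\in\mathbb R$, every local decomposition of $f-\gamma$, with the cuts $f^l\le c$, has a term involving at least $p/2$ variables.*

*Proof.* The variables are $t$, one $x_e$ for each edge, and one $z_u$ for each node. The block $I_u$ consists of $t$, $z_u$ and the $x_e$ with $e\ni u$. Fix a node $o$. Put $m_u(x)=\prod_{e\ni u}x_e$ for $u\ne o$, and $m_o(x)=-\prod_{e\ni o}x_e$. Define the polynomials
$$h_u=t^D\big(m_u(x/t)-(z_u/t)^2-1\big),\qquad f^u=p\,h_u^2-t^{2D}+t^2+z_u^2+\sum_{e\ni u}x_e^2.$$
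Since $\prod_um_u=-\prod_ex_e^2$, at every point some $m_u$ is nonpositive. Hence $\sum_uh_u^2\ge t^{2D}$, which gives (i).

Suppose that $f-\gamma=\sum_Jr_J$ is a local decomposition in which each $J$ contains fewer than $p/2$ of the $z_u$. Both $f$ and the sets $K_J$ are invariant under sign changes of the $z_u$. Averaging over these changes, we may assume that each $r_J$ is a rational function of $t$, $x$ and the $z_u^2$, nonnegative on $K_J$ outside a proper algebraic subset. Make the birational substitution
$$x_e=t\xi_e,\qquad z_u^2=t^2\big(m_u(\xi)-1-\epsilon_u\big).$$
It gives $h_u=t^D\epsilon_u$ and
$$f^u=t^{2D}(p\,\epsilon_u^2-1)+t^2\Big(m_u(\xi)-\epsilon_u+\sum_{e\ni u}\xi_e^2\Big).$$
Apply Lemma 5.1 in the variables $(t,\xi,\epsilon)$. Choose positive exponents for the $\xi_e$, negative exponents for the $\epsilon_u$, and an exponent for $t$ larger than the sum of those of the $\xi_e$. Along every curve, each $f^u$ is then asymptotic to $-t^{2D}$ and tends to $-\infty$.

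Take two sets $J,J'$ of the decomposition. Their union omits some $z_{u_0}$. Give $\xi_e$ the sign $-1$ on the path from $o$ to $u_0$, and $+1$ elsewhere. Then $m_u(\xi)\to+\infty$ for all $u\ne u_0$, so these $z_u$ can eventually be chosen real. The cut at $u_0$ involves $z_{u_0}$ and is not among the constraints of $K_J$ or $K_{J'}$. All the other cuts hold eventually. The curve also eventually avoids any proper algebraic subset. So $r_J$ and $r_{J'}$ are eventually nonnegative along it.

By Lemma 5.1, $f-\gamma$ is eventually nonnegative along some curve. But it tends to $-\infty$ along all of them. So some $J$ contains at least $p/2$ of the $z_u$. $\square$

For a path, $f$ is a quartic in $n=2p$ variables with $w\le4$, and some term needs $n/4$ variables.

**Remark 5.1.** Take $p=3$. Each block contains only one $z_u$, so the proof shows that the hierarchy (4.1) of [9] has value $-\infty$ at every order. Yet $f$ is coercive, and even 2-strongly coercive in the terminology of [9]. So Theorem 4.1 of [9], and Theorem 3.1 from which it is derived, do not hold as stated. The cause is Lemma 2.2 there, which assumes the Archimedean property for the whole quadratic module rather than for each block. The test problems of [9] are unaffected, since each of their blocks has a coercive combination of its own. These comments refer to the 2014 manuscript; we have not compared the journal version.

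Let $k^*(\mathcal T,w)$ be the least $k$ such that $f-\gamma\in\mathbf C_k$ for all of the following data: a problem (P) satisfying (C), with junction tree $\mathcal T$ and blocks of size at most $w$; a level $c$ with $\hat K\neq\emptyset$; and a number $\gamma<\min_{\hat K}f$.

**Corollary 5.1. (The worst-case block size)** *For every tree $\mathcal T$ with at least two nodes and every $w\ge4$,*
$$\tfrac12\,s_{w-2}(\mathcal T)\le k^*(\mathcal T,w)\le w\,s_{w+2}(\mathcal T).$$
*If $w\ge5$, then $s_{w+2}(\mathcal T)\le s_{w-2}(\mathcal T)^3$, and the maximum of $k^*$ over trees of height $\eta\ge1$ lies between $\frac12(w-3)^\eta$ and $2w(w+2)^\eta$.*

*Proof.* The upper bounds follow from Theorem 4.1 and (2.1). For the lower bounds, apply Theorem 5.1 to a largest subtree of maximum degree at most $w-2$. Give every other node the block $\{t\}$ and the summand $0$. The complete $(w-3)$-ary tree gives the bound for height $\eta$.

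To compare $s_{w+2}$ with $s_{w-2}$, root a subtree of maximum degree at most $w+2$ at a leaf. At each node keep only the $d=w-3$ largest branches. We claim that a branch with $N$ nodes keeps at least $N^{1/3}$ of them. Let $y_1\ge\dots\ge y_{w+1}\ge0$ be the cube roots of the sizes of its sub-branches. Since $d^3-d\ge4$,
$$N\le1+y_1^3+\dots+y_d^3+4y_d^3\le(1+y_1+\dots+y_d)^3,$$
and the claim follows by induction. $\square$

A class of graphs has bounded treedepth if and only if the lengths of its paths are bounded [16, Chapter 6]. Call a problem *$G$-sparse* if the variables of each constraint, and of each monomial of $f$, form a clique of $G$.

**Corollary 5.2. (Treedepth dichotomy)** *For a class $\mathcal G$ of graphs, the following are equivalent.*

(a) *There is a $k$ such that $f\in\mathbf C_k$ for all $G\in\mathcal G$ and all $G$-sparse data with $K$ nonempty and compact and $f>0$ on $K$.*

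(b) *$\mathcal G$ has bounded treedepth.*

*Proof.* Suppose that no path has more than $L$ vertices. In a depth-first search forest, every clique lies on the path from a root to some vertex. Take these paths as blocks, and attach all other roots to the first. This gives a junction tree of height at most $L$, with $w\le L$. Theorem 3.1(i) and (2.1) give (a).

Conversely, let $x_1,\dots,x_L$ be a path in $G$. Impose
$$x_1\ge0,\qquad x_i^3x_{i+1}^3\ge x_i^2+x_{i+1}^2\quad(1\le i<L),\qquad x_L\le0,$$
and $x_v^2\le1$ for all other variables. The path variables are either all zero, or all nonzero with the same sign. The end conditions exclude the second case. So $K$ is nonempty and compact, and $f=1-x_1^2$ is positive on it.

Suppose that $f\in\mathbf C_k$ with $2k<L$. In Lemma 5.1, choose exponents in $(1,2)$ on the path and negative exponents elsewhere. Any two sets $J,J'$ of the certificate omit a common path variable $x_i$. Take positive signs before $i$ and negative signs after it. This curve eventually satisfies all constraints of $K_J$ and $K_{J'}$. But $f\to-\infty$ along every curve, contradicting Lemma 5.1. Hence $k\ge L/2$. $\square$

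## 6 The role of the cuts and of the denominators

Without the cuts, coercivity does not even allow each term to omit a single variable.

**Theorem 6.1. (No sparse form of Artin's theorem)** *Let $G$ be a connected graph on $n\ge2$ vertices. There is a nonnegative polynomial $F=\sum_{ij\in E(G)}F_{ij}(x_i,x_j)$ of degree at most $34$ that is not a sum of nonnegative rational functions each omitting a variable. Moreover, $f=t^4F+t^2+\|x\|^2$ is coercive, and $f-\gamma$ is not such a sum for any $\gamma\in\mathbb R$.*

*Proof.* Choose a maximal matching. Its edges and the unmatched vertices partition the vertex set into *units*, numbered $u=1,2,\dots$. Let $u(i)$ be the unit containing $i$, and put
$$B_u(y,y')=(y-5u)^2+(y'-5u)^2-3.$$
To each unit we attach an edge $e_u$ and a symmetric polynomial $q_u$.

- If $u$ is a matching edge, let $e_u$ be that edge and $q_u=1+(y-y')^2B_u$.
- If $u$ is an unmatched vertex, let $e_u$ join it to a neighbour $i$, which is necessarily matched, and let $q_u=1+(y-y')^2q_{u(i)}^2B_u$.

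In both cases $q_u=1$ on the diagonal, $q_u\ge1$ outside the disc $\{B_u<0\}$, and $q_u(5u+1,5u-1)<0$. Define
$$F=1+\sum_u\big(q_u(x_{e_u})^2-1\big)+n^3\sum_{ij\in E(G)}(x_i-x_j)^2\,q_{u(i)}(x_i,x_j)^2\,q_{u(j)}(x_i,x_j)^2 .$$
The $q_u$ have degree $4$ or $12$, and unmatched vertices are not adjacent. So $\deg F\le34$.

*$F$ is nonnegative.* Each term of the first sum is at least $-1$, and it is negative only if $x_{e_u}$ lies in the disc of $u$. If this happens for at most one unit, then $F\ge0$. Suppose that it happens for units $u<u'$. Along some path of $G$, the values of the variables then cross the interval $[5u+2,5u+3]$. For some edge $ij$ of this path, the segment between $x_i$ and $x_j$ meets that interval in length at least $1/n$. The pair $(x_i,x_j)$ lies in no disc, so the last term of $F$ is at least $n$. Again $F\ge0$.

*Zeros of $F$.* Let $\mathbf e=(1,\dots,1)$, so that $F(\theta\mathbf e)=1$. Fix a vertex $j$ and let $u=u(j)$. By the intermediate value theorem, for every $\theta$ in some open interval $U_j$ there is a $\varphi$ with $q_u(\theta,\varphi)=0$. Replace the $j$th coordinate of $\theta\mathbf e$ by $\varphi$. The last sum in $F$ then vanishes, and the term of $u$ in the first sum equals $-1$. The other terms of the first sum vanish: if $u'\neq u$ and $j\in e_{u'}$, then $q_u$ divides $q_{u'}-1$. So $F=0$ at this point.

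*No decomposition.* Suppose that $F=\sum_jr_j$, with $r_j\ge0$ rational and independent of $x_j$. Then $r_j\le F$ wherever $r_j$ is defined. Consider the rational function $R_j(\theta,y,\epsilon)=r_j(\theta\mathbf e+\epsilon y)$. Replacing the $j$th coordinate of the argument by $\varphi$ does not change its value. Hence $R_j\to0$ as $\epsilon\to0$, for generic $(\theta,y)\in U_j\times\mathbb R^n$. The Laurent expansion of $R_j$ in $\epsilon$, over the field $\mathbb R(\theta,y)$, therefore contains only positive powers. Summing over $j$ gives $F(\theta\mathbf e)=0$, a contradiction.

Finally, suppose that $f-\gamma$ is a sum of nonnegative rational functions each omitting a variable. Each term is at most $f-\gamma$, so it has degree at most $4$ in $t$. Divide by $t^4$ and let $t\to\infty$. The terms that omit $t$ disappear, and we obtain a decomposition of $F$ of the kind just excluded. $\square$

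If $G$ is a star, minimizing $f$ is a two-stage problem with $w=3$. With the cuts, Theorem 4.1 gives certificates with at most $18$ variables per block. Without them, some block needs all $n+1$ variables.

We now keep the cuts and remove the denominators.

**Theorem 6.2. (Denominators are necessary)** *For every $p\ge2$ there is an unconstrained two-stage problem with blocks $\{t,\theta,x_l,z_l\}$, $l=1,\dots,p$, and a coercive objective of degree $10$, with the following property. For all $c,\gamma\in\mathbb R$, in every polynomial identity*
$$f-\gamma=\sum_ia_i^2\prod_{l\in S_i}(c-f^l),\qquad S_i\subseteq\{1,\dots,p\},$$
*some $a_i$ involves a variable from each of the $p$ pairs $\{x_l,z_l\}$.*

*Proof.* Let $\psi_l=(\theta-l+1)(\theta-l)$ for $l<p$, and $\psi_p=\theta(p-1-\theta)$. At each $\theta$, some $\psi_l$ is nonpositive. For each $j$ there is an open interval $U_j$ on which $\psi_l>0$ for all $l\ne j$. Put
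$$h_l=z_l^2+1-\psi_lx_l^2,\qquad f^l=t^2(2p\,h_l^2-1)+\theta^2+x_l^2+z_l^2.$$
Since $\sum_lh_l^2\ge1$, the objective is coercive.

Suppose that there is an identity in which every $a_i$ omits a pair. Modulo $h_1,\dots,h_p$, each polynomial has a unique normal form of degree at most one in each $z_l$. Reduction to normal form introduces no omitted pair. Up to terms free of $t$, we have $c-f^l\equiv t^2$ and $\gamma-f\equiv pt^2$. Move $f-\gamma$ to the right side, reduce the $a_i$, and take the coefficient of the highest power of $t$ that occurs in any summand. We obtain
$$\sum_ib_i^2\equiv0$$
for a nonempty family of nonzero normal forms $b_i\in\mathbb R[\theta,x,z]$, each omitting a pair.

Let $d$ be the largest degree of the $b_i$ in $(x,z)$, and let $\bar b_i$ be the part of $b_i$ of that degree. We may assume that $\bar b_1\ne0$ and that it omits the pair $j$. Fix $\theta\in U_j$, and fix real numbers $\xi_l>0$ and signs $\varsigma_l$ for $l\ne j$. The complex point
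$$x_l=\lambda\xi_l,\quad z_l=\varsigma_l\sqrt{\psi_l\lambda^2\xi_l^2-1}\quad(l\neq j),\qquad x_j=0,\quad z_j=\sqrt{-1}$$
is a common zero of the $h_l$. Evaluate $\sum_ib_i^2$ there, divide by $\lambda^{2d}$, and let $\lambda\to\infty$. This shows that $\sum_i\bar b_i^2$ vanishes at the real point with $x_l=\xi_l$, $z_l=\varsigma_l\sqrt{\psi_l}\,\xi_l$ and $x_j=z_j=0$. So $\bar b_1$ vanishes there.

Now $\bar b_1$ has degree at most one in each $z_l$, the signs are arbitrary, and $(\theta,\xi)$ ranges over an open set. Hence $\bar b_1=0$, a contradiction. $\square$

For the same problems, Theorem 4.1 gives certificates with denominators that have at most $28$ variables per block, for every $p$.
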